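\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[authoryear]{natbib}
\usepackage[text={6in,9in},centering]{geometry}

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\trace}{tr}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\widetilde{\mathbf{w}}}
\newcommand{\vt}{\widetilde{\mathbf{v}}}
\newcommand{\scal}[2]{\langle{#1},{#2}\rangle}
\newcommand{\nor}[1]{\|{#1}\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\begin{center}
{\bf\LARGE Synchronization and Noise:\\[1mm]
An Elementary Proof of the\\[2mm] Bouvrie--Slotine Fluctuation Bounds}
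\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Noisy circuits that learn the same rule can be held in agreement by coupling them. For a network of saturating gradient learners, Bouvrie and Slotine bounded the remaining disagreement from above and below in terms of the noise level and the spectrum of the network Laplacian. We give a short proof of their theorem that uses no stochastic calculus. Once the drift is moved to the left side of the equation of motion, the right side is a sum of two orthogonal random vectors, and the Pythagorean theorem gives the rate of change of the mean square disagreement. Both bounds follow together. They hold at all times with explicit transients, and the lower bound is stronger than the original one. Taking fourth powers instead of squares also improves the accompanying variance estimate.
\end{abstract}

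\section{Introduction}
A nervous system that runs several copies of an unreliable computation may hope to recover accuracy by averaging them. For nonlinear dynamics this is useful only while the copies stay close together. Independent noise drives them apart and coupling draws them back, so one would like to know where the balance lies. \citet{BS11} answered this question for circuits that learn a linear rule by saturated gradient descent. Their central result (Theorem~3.1 of that paper) confines the mean square spread of the circuits between two explicit quantities, after an exponentially decaying transient.

Their proof changes variables, derives stochastic equations for the center of mass, the fluctuations and the squared norm of the fluctuations, and writes the last of these as a stochastic convolution. The nonlinearity is handled by a lemma that passes to the logistic function, sorts coordinates by sign, and treats three cases with the help of tangent lines. The lower bound takes a second pass through the convolution, with the upper bound as an input.

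We know of no other proof of the two-sided estimate, but there is a substantial literature on upper bounds. Stochastic contraction theory obtains them from It\^o's and Dynkin's formulas and a Gronwall lemma~\citep{Pham09,Tabareau10}. For networks with common or state-dependent noise, \citet{Russo16} and \citet{Aminzare21} apply It\^o's formula to the squared distance from the network average. They estimate the nonlinearity from one side after subtracting its value at that average. When the dynamics are linear, the process is Gaussian and can be written down explicitly~\citep{BS13}.

The proof given here has two short steps. First, we borrow the subtraction just mentioned, which is also the classical way to prove Chebyshev's sum inequality, and use it from both sides. Second, we write the equation of motion over a time interval as
\[
\text{new state}+\text{accumulated restoring force}=\text{old state}+\text{fresh noise}
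\]
and take mean squares. The terms on the right are orthogonal, and the noise is never multiplied by the force. This arrangement is familiar from the analysis of implicit Euler schemes (see e.g.~\citealp{Mao13}). Applied to the exact solution, it yields in a few lines the one instance of Dynkin's formula that matters here. Neither device is new, but together they remove the change of variables, the case analysis, It\^o's formula, all stochastic integrals, and the dependence of one bound on the other.

Section~\ref{sec:setup} recalls the model and Section~\ref{sec:theorems} states the estimates. Section~\ref{sec:discussion} discusses their scope, and Section~\ref{sec:expts} compares them with published simulations. The proofs are in Section~\ref{sec:proofs}. The main theorem needs only Lemma~\ref{lem:force} and Section~\ref{sec:mainproof}.

\section{A Stochastic Network of Learners}\label{sec:setup}
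\subsection{Problem Setup}
Each of $n\geq2$ circuits fits a slope $w_i$ to the same inputs $\bx\in\bbR^m$ and outputs $\by\in\bbR^m$. It descends the saturated gradient of the square loss,
\[
g(z)=\tanh\bigl(\alpha z-\scal{\bx}{\by}\bigr),\qquad \alpha:=\nor{\bx}^2 .
\]
Our theorems use only that $0\leq g'\leq\alpha$. The circuits communicate over a connected graph with symmetric weights $W_{ij}\geq0$ and Laplacian $L=\diag(W\one)-W$. In integral form, the model of \citet{BS11} is
\begin{equation}\label{eqn:sys}
\bw(t)=\bw(0)-\int_0^t f(\bw(r))\,dr+\sigma\bB_t,\qquad f(\bv):=L\bv+g(\bv).
\end{equation}
Here $g$ acts on each coordinate, $\sigma>0$, and $\bB$ is a standard Brownian motion in $\bbR^n$. The initial state is square integrable and independent of $\bB$.

\subsection{A Comment on Solutions}\label{sec:solutions}
Write $\cL^p$ for the random vectors with finite $p$-th moment. Since $f$ is globally Lipschitz, ordinary Picard iteration gives the unique solution of~\eqref{eqn:sys}, and with it two standard facts. First, $\bw(s)$ depends only on $\bw(0)$ and the noise up to time $s$, so it is independent of $\bB_t-\bB_s$ for $t>s$. Second, if $\bw(0)\in\cL^p$ with $2\leq p<\infty$, then $t\mapsto\bw(t)$ is continuous in $\cL^p$, because the iteration converges in $C([0,T];\cL^p)$ for every $T$. The same continuity then holds for $f(\bw(t))$.

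\section{Controlling the Fluctuations}\label{sec:theorems}
\subsection{Preliminaries}
Let $P=I-\frac1n\one\one^{\top}$, an orthogonal projection of rank $n-1$. For $\bv\in\bbR^n$ with coordinate average $\bar v$, put $\vt=P\bv=\bv-\bar v\one$. Thus $\wt(t)$ records the fluctuations of the circuits about their center of mass. Because the graph is connected, the kernel of $L$ consists of the constant vectors, and
\begin{equation}\label{eqn:rayleigh}
\lambda_-\nor{\vt}^2\leq\scal{\vt}{L\vt}\leq\lambda_+\nor{\vt}^2,
\end{equation}
where $\lambda_-$ and $\lambda_+$ are the least and greatest positive eigenvalues of $L$. We abbreviate
\[
u(t)=\bbE\nor{\wt(t)}^2,\qquad c=(n-1)\sigma^2,\qquad \Lambda=\lambda_++\alpha .
\]
An inequality holds {\em after transients of rate} $\rho$ if it holds for all $t\geq 0$ up to an additive error $Ce^{-\rho t}$, with $C$ independent of $t$.

\subsection{Fluctuation Estimates}
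\begin{theorem}[Mean square size of the fluctuations]\label{thm:main}
For every $t\geq0$,
\begin{equation}\label{eqn:alltime}
\frac{c}{2\Lambda}+\Bigl(u(0)-\frac{c}{2\Lambda}\Bigr)e^{-2\Lambda t}
\;\leq\;u(t)\;\leq\;
\frac{c}{2\lambda_-}+\Bigl(u(0)-\frac{c}{2\lambda_-}\Bigr)e^{-2\lambda_-t}.
\end{equation}
In particular, after transients of rate $2\lambda_-$,
\begin{equation}\label{eqn:BS}
\frac{(n-1)\sigma^2}{2\lambda_+}\left(1-\frac{\nor{\bx}^2}{\lambda_-}\right)
\leq\bbE\nor{\wt(t)}^2\leq\frac{(n-1)\sigma^2}{2\lambda_-}.
\end{equation}
\end{theorem}
Statement~\eqref{eqn:BS} is the theorem of Bouvrie and Slotine. Its left side is positive only when $\lambda_->\nor{\bx}^2$, whereas the floor $c/(2\Lambda)$ in~\eqref{eqn:alltime} is positive at every coupling strength.

The same method controls the variance. This second result plays no part in the proof of the first.
\begin{theorem}[Variance of the squared fluctuations]\label{thm:var}
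If $\bw(0)\in\cL^4$, then after transients of rate $2\lambda_-$,
\[
\var\bigl(\nor{\wt(t)}^2\bigr)\leq
\Bigl(1+\frac{2}{n-1}\Bigr)\Bigl(\frac{c}{2\lambda_-}\Bigr)^2-\Bigl(\frac{c}{2\Lambda}\Bigr)^2 .
\]
\end{theorem}
In Theorem~3.2 of \citet{BS11} the first term is twice as large, and the subtracted term is the square of the left side of~\eqref{eqn:BS}. Their estimate therefore follows whenever that side is nonnegative. Some restriction of this kind is necessary, since their variance bound becomes negative for large $\nor{\bx}$.

\section{Discussion}\label{sec:discussion}
Theorem~\ref{thm:main} expresses a balance. Noise feeds the mean square disagreement $u$ at the constant rate $c$. The restoring force drains it at a rate between $2\lambda_-u$ and $2\Lambda u$. The learning term can only help the coupling, because $g$ is increasing, and its help is limited by the maximal slope $\alpha$.

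\subsection{Distance to the Noise-Free Solution}
Let $\alpha>0$ and let $w^*=\scal{\bx}{\by}/\alpha$ be the least squares slope. Since
\[
\tfrac1n\bbE\nor{\bw(t)-w^*\one}^2=\tfrac1n u(t)+\bbE(\bar w(t)-w^*)^2,
\]
the upper bound in Theorem~3.3 of \citet{BS11} follows at once from~\eqref{eqn:BS}. The lower bound stated there would make this quantity at least $\sigma^2/n$ in the steady state. We do not recover that claim, and it can fail.

To see this, recall that a diffusion with smooth Lipschitz drift $-\nabla V$ and noise $\sigma\bB$ has a stationary density proportional to $e^{-2V/\sigma^2}$ whenever this function is integrable (see e.g.~\citealp{Pavliotis14}). In the stationary state of~\eqref{eqn:sys}, the vector $\bv=(\bw-w^*\one)/\sigma$ thus has density proportional to
\[
\exp\Bigl(-\scal{\bv}{L\bv}-2\sum_{i=1}^n\int_0^{|v_i|}\frac{\tanh(\alpha\sigma r)}{\sigma}\,dr\Bigr).
\]
As $\sigma\downarrow0$ this function decreases to $\exp(-\scal{\bv}{(L+\alpha I)\bv})$. By dominated convergence,
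\[
\frac{\bbE\nor{\bw-w^*\one}^2}{n\sigma^2}\longrightarrow\frac{\trace (L+\alpha I)^{-1}}{2n}\leq\frac1{2\alpha},
\]
which is less than $1/n$ when $\alpha>n/2$. This has no bearing on the fluctuation bounds.

\subsection{Extensions and Sharpness}
The proof of Theorem~\ref{thm:main} does not use that the noise is Gaussian or has continuous paths. It applies unchanged to any centered L\'evy process with covariance $tI$. An example is a vector of independent compensated Poisson processes of unit rate, a natural model of spike noise.

The proof also applies to any differentiable $g$ with $0\leq g'\leq\alpha$, and within this class both sides of~\eqref{eqn:alltime} are attained. For uniform all-to-all coupling we have $\lambda_-=\lambda_+$. Then $g=0$ gives equality on the right for all $t$, and $g(z)=\alpha z$ gives equality on the left.

\section{Comparison with Simulations}\label{sec:expts}
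\citet{BS11} report simulations of all-to-all networks with edge weight $\kappa$ and $\alpha=1$, for which $\lambda_\pm=n\kappa$. We have run no new simulations. At their parameter values the two sides of~\eqref{eqn:BS} are already close, so the visible gain is in the variance. Table~\ref{tab:var} shows that Theorem~\ref{thm:var} is within a factor of two of each reported value.

\begin{table}[ht]
\centering
\begin{tabular}{c|r|r|r}
$(n,\kappa,\sigma)$ & Reported simulation & Theorem~\ref{thm:var} & Original bound\\ \hline\hline
$(20,5,10)$ & 9.45 & 11.28 & 111\\
$(20,1,5)$ & 14.26 & 27.95 & 184\\
$(20,1,10)$ & 230.28 & 447.26 & 2951\\
$(100,1,10)$ & 49.33 & 97.78 & 2598\\
$(100,5,10)$ & 2.15 & 2.37 & 102
\end{tabular}
\caption{{\em The variance of $\nor{\wt}^2$ after transients, and two upper bounds (rounded).}}
\label{tab:var}
\end{table}

\section{Proofs}\label{sec:proofs}
Both theorems rest on the following estimate of the restoring force.

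\begin{lemma}\label{lem:force}
For every $\bv\in\bbR^n$, \ $\lambda_-\nor{\vt}^2\leq\scal{\vt}{f(\bv)}\leq\Lambda\nor{\vt}^2$.
\end{lemma}
\begin{proof}
Since $L\one=0$ and the coordinates of $\vt$ sum to zero,
\[
\scal{\vt}{f(\bv)}=\scal{\vt}{L\vt}+\sum_{i=1}^n(v_i-\bar v)\bigl(g(v_i)-g(\bar v)\bigr).
\]
The $i$-th summand lies between $0$ and $\alpha(v_i-\bar v)^2$, because $0\leq g'\leq\alpha$. Now apply~\eqref{eqn:rayleigh}.
\end{proof}

\subsection{Mean Square Estimates: Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}
For $s<t$, Equation~\eqref{eqn:sys} gives
\begin{equation}\label{eqn:step}
\wt(t)+D=\wt(s)+\sigma P(\bB_t-\bB_s),\qquad D:=\int_s^tPf(\bw(r))\,dr .
\end{equation}
The noise term is centered and independent of $\wt(s)$, and its mean square is $\sigma^2(t-s)\trace P=c(t-s)$. Taking the mean square of each side,
\[
u(t)+2\,\bbE\scal{\wt(t)}{D}+\bbE\nor{D}^2=u(s)+c(t-s).
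\]
Divide by $t-s$ and shrink $[s,t]$ to a point $\tau$. By continuity in $\cL^2$ (Section~\ref{sec:solutions}), $\wt(t)\to\wt(\tau)$ and $D/(t-s)\to Pf(\bw(\tau))$ in $\cL^2$. In particular $\bbE\nor{D}^2/(t-s)\to0$. Hence $u$ is differentiable, with $u'=c-2\,\bbE\scal{\wt}{f(\bw)}$, and Lemma~\ref{lem:force} gives
\[
c-2\Lambda u\;\leq\;u'\;\leq\;c-2\lambda_-u .
\]
So $e^{2\lambda t}\bigl(u(t)-\frac{c}{2\lambda}\bigr)$ is nondecreasing for $\lambda=\Lambda$ and nonincreasing for $\lambda=\lambda_-$. Comparing its values at $0$ and $t$ proves~\eqref{eqn:alltime}. Statement~\eqref{eqn:BS} follows because $\Lambda\geq\lambda_-$ and
\[
\frac1\Lambda=\frac1{\lambda_+}\Bigl(1-\frac{\alpha}{\Lambda}\Bigr)\geq\frac1{\lambda_+}\Bigl(1-\frac{\alpha}{\lambda_-}\Bigr).
\]
This completes the proof. \qed

\subsection{Variance Estimate: Proof of Theorem~\ref{thm:var}}
Put $q(t)=\bbE\nor{\wt(t)}^4$, $h=t-s$ and $Y=\sigma P(\bB_t-\bB_s)$. We take fourth moments in~\eqref{eqn:step}. On the right, expand $\bigl(\nor{\wt(s)}^2+2\scal{\wt(s)}{Y}+\nor{Y}^2\bigr)^2$. The terms odd in $Y$ have mean zero, while $\bbE\scal{\wt(s)}{Y}^2=\sigma^2h\,u(s)$ and $\bbE\nor{Y}^4=O(h^2)$. On the left, $D$ has $\cL^4$ norm $O(h)$, so by H\"older's inequality the terms of degree at least two in $D$ contribute $O(h^2)$. Therefore
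\[
q(t)+4\,\bbE\bigl[\nor{\wt(t)}^2\scal{\wt(t)}{D}\bigr]=q(s)+(2c+4\sigma^2)\,h\,u(s)+O(h^2).
\]
Divide by $h$ and pass to the limit as before, now in $\cL^4$. With Lemma~\ref{lem:force}, this gives
\[
q'\leq2(n+1)\sigma^2u-4\lambda_-q .
\]
By~\eqref{eqn:alltime}, $u(t)\leq\frac{c}{2\lambda_-}+u(0)e^{-2\lambda_-t}$. Substituting this bound and integrating with the factor $e^{4\lambda_-t}$,
\[
q(t)\leq\frac{n+1}{n-1}\Bigl(\frac{c}{2\lambda_-}\Bigr)^2
+\frac{(n+1)\sigma^2u(0)}{\lambda_-}\,e^{-2\lambda_-t}+q(0)e^{-4\lambda_-t}.
\]
Also by~\eqref{eqn:alltime}, $u(t)\geq\frac{c}{2\Lambda}(1-e^{-2\lambda_-t})\geq0$, so $u(t)^2\geq\bigl(\frac{c}{2\Lambda}\bigr)^2(1-2e^{-2\lambda_-t})$. The theorem follows from $\var\bigl(\nor{\wt(t)}^2\bigr)=q(t)-u(t)^2$. \qed

\end{document}
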